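# The large-β expansion determines the Tracy–Widom distribution at every Dyson index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $a_k$ be the $k$th point of the Airy$_\beta$ process, so that $a_1$ has the Tracy–Widom distribution. For each fixed $k$ we prove that the $1/\beta$ series of every moment and cumulant of $a_k$ is Borel summable, and that its Borel sum is the exact value for every $\beta>0$, including $\beta=1,2,4$. The same holds for the large-deviation expansion of $\langle e^{-\beta\lambda a_k}\rangle$ at every real $\lambda$. The Borel transforms are analytic in the strip $|\operatorname{Im}t|<\pi$, and optimal truncation leaves an error $O(\sqrt\beta\,e^{-\pi\beta})$. For the moments of $a_1$ we obtain the complete large-order behavior: the series diverge, the constant $\pi$ is sharp, and the late coefficients encode the moments of $a_2$. We also show that the Laplace transform of $a_k$ is holomorphic in $\beta\in\mathbb C\setminus(-\infty,0]$, and that its Stokes phenomenon is a shuffle of the labels $k$ by a Mallows permutation. All results concern the marginal law of one point.

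## I. Introduction

### A. Background

The Gaussian $\beta$ ensemble (G$\beta$E) of size $N$ has density proportional to $e^{-\beta h(x)}$ on the chamber $\mathcal W=\{x_1>\dots>x_N\}$. Its energy and its edge variables are

$$h(x)=\frac14\sum_i x_i^2-\sum_{i<j}\ln(x_i-x_j),\qquad E_k(x)=N^{1/6}\big(2\sqrt N-x_k\big).\tag{1}$$

Ramírez, Rider and Virág [1] proved that, for every $\beta>0$ and fixed $k$, $E_k(x)$ converges in law as $N\to\infty$. The limit $E_k$ is the $k$th Dirichlet eigenvalue of the stochastic Airy operator $-\partial_x^2+x+2\beta^{-1/2}\eta(x)$ on the half-line, where $\eta$ is white noise. The points $a_k=-E_k$ form the Airy$_\beta$ process. The law of $a_1$ is the Tracy–Widom distribution TW$\beta$, first computed for $\beta=1,2,4$ [2].

At $\beta=\infty$ the noise disappears and $a_k$ freezes at the $k$th zero $\zeta_k$ of the Airy function. The Gaussian fluctuations around this limit, and the first correction to the mean, were obtained in [3–6]. Comtet, Le Doussal and Smith [7] went further by saddle-point methods. They described the large deviations through a Painlevé II equation and computed the leading third and fourth cumulants. They also observed, as had been seen for the mean and variance in [4], that these large-$\beta$ formulas are close to the exact values already at $\beta=1,2,4$.

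This raises a basic question: does the expansion around $\beta=\infty$ determine the distribution at finite $\beta$? An asymptotic expansion, even to all orders, says nothing about a fixed value of $\beta$. There is a general resummation theory for finite-dimensional saddle-point integrals [8], but it does not give estimates uniform in $N$. Resummation needs complex $\beta$, where the weight $e^{-\beta h}$ oscillates and probabilistic bounds are lost.

We answer the question positively. To our knowledge, neither summability nor divergence of these series was known. The recent all-order results of [9] concern a different expansion, that of the tails at fixed $\beta$. In the bulk, analyticity of the Sine$_\beta$ pair correlation is studied in [10] by other methods.

### B. Summary of main results

We work with the Laplace transform

$$M_k(\beta,s)=\langle e^{sE_k}\rangle=\langle e^{-sa_k}\rangle,\qquad s\in\mathbb C.\tag{2}$$

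Its expansion is expressed through the deterministic operator

$$\mathsf H(\lambda)=-\partial_r^2+r+\frac{2\lambda}{r},\qquad r>0,\quad\lambda\in\mathbb R,\tag{3}$$

with a Dirichlet condition at $r=0$. Let $\varepsilon_1(\lambda)<\varepsilon_2(\lambda)<\dots$ be its eigenvalues and $\varphi_k(r;\lambda)$ its normalized eigenfunctions, with positive slope at the origin. Define

$$\mu_k(\lambda)=\int_0^\lambda\varepsilon_k(\lambda')\,d\lambda',\qquad F_k(\beta)=e^{-\beta\mu_k(\lambda)}M_k(\beta,\beta\lambda+s).\tag{4}$$

The case $\lambda=0$ generates the moments. The case $\lambda\neq0$ is the large-deviation regime of [7].

For fixed $k$, define functions $\phi_n(r;\lambda)$ by

$$\big(\mathsf H(\lambda)-\varepsilon_k(\lambda)\big)\phi_n=\partial_\lambda\phi_{n-1},\qquad \partial_r\phi_n(0;0)=\delta_{n0},\qquad\phi_{-1}=0.\tag{5}$$

This recursion has a unique solution, and $\phi_0=\varphi_k$ (Appendix C).

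**Theorem 1 (Borel summation).** *Fix $k\ge1$, $\lambda\in\mathbb R$ and $s\in\mathbb C$. As $\beta\to+\infty$, $F_k$ has an asymptotic expansion $\sum_{n\geq0} c_{k,n}\beta^{-n}$. For $s=0$ one has $c_{k,n}=\partial_r\phi_n(0;\lambda)$. General $s$ is obtained by substituting $\lambda+s/\beta$ for $\lambda$ in the resulting expansion of $M_k(\beta,\beta\lambda)$. Moreover:*

*(a) The series $B_k(t)=\sum_n c_{k,n}t^n/n!$ converges for $|t|<\pi$ and extends holomorphically to $|\operatorname{Im}t|<\pi$. For every $\delta>0$ it is $O(e^{\delta|t|})$ on $|\operatorname{Im}t|\le\pi-\delta$. If $\lambda=0$, it extends to the plane cut along $\pm i[\pi,\infty)$.*

*(b) For every $\beta>0$,*

$$\big\langle e^{-(\beta\lambda+s)a_k}\big\rangle=e^{\beta\mu_k(\lambda)}\,\beta\int_0^\infty e^{-\beta t}B_k(t)\,dt.\tag{6}$$

*(c) For every $\beta_0>0$ there is $C$ such that, for all $n\ge0$ and $\beta\ge\beta_0$,*

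$$\Big|F_k(\beta)-\sum_{m<n}c_{k,m}\beta^{-m}\Big|\le C\,\frac{n!}{(\pi\beta)^n}.\tag{7}$$

*The bounds are uniform for $s$ in compact sets. The analogues of (a)–(c) with $\lambda=0$ hold for every moment and every cumulant of $a_k$.*

Thus one recursion, which does not involve $\beta$, determines all the TW$\beta$ laws. Taking $n=\lfloor\pi\beta\rfloor$ in (7) gives an error $O(\sqrt\beta\,e^{-\pi\beta})$ as $\beta\to\infty$.

As a check, the first terms are
$$\langle a_k\rangle\simeq\zeta_k+\frac1\beta\int_0^\infty\frac{\varphi_k(r;0)^2}{r^2}\,dr,\qquad \operatorname{Var}(a_k)\simeq\frac2\beta\int_0^\infty\frac{\varphi_k(r;0)^2}{r}\,dr,$$
where we used $\partial_r\varphi_k(0;\lambda)^2=1-2\lambda\int\varphi_k^2/r^2$. For $k=1$ the coefficients of $1/\beta$ are approximately $1.12$ and $1.67$, in agreement with [4, 7]. This form of the variance appears in [5].

The constant $\pi$ comes from the structure at complex $\beta$. For $|q|<1$ let

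$$P^N_{kl}(q)=\frac{\sum_{\sigma\in S_N:\,\sigma(k)=l}q^{\operatorname{inv}\sigma}}{\sum_{\sigma\in S_N}q^{\operatorname{inv}\sigma}},\qquad P_{kl}(q)=\lim_{N\to\infty}P^N_{kl}(q),\tag{8}$$

where $\operatorname{inv}\sigma$ is the number of inversions. For $0<q<1$, $P_{kl}$ is the probability that the Mallows permutation of $\mathbb N$ [11] sends $k$ to $l$. Write $\Omega=\mathbb C\setminus(-\infty,0]$, and set $q(\beta)=e^{\pm i\pi\beta}$ for $\pm\operatorname{Im}\beta>0$.

**Theorem 2 (complex Dyson index).** *Each $M_k$ extends holomorphically to $\Omega\times\mathbb C$. For non-real $\beta$ the sum*

$$\hat M_k(\beta,s)=\sum_{l\ge1}P_{kl}\big(q(\beta)\big)\,M_l(\beta,s)\tag{9}$$

*converges, and it extends holomorphically across the negative real $\beta$ axis. For $\beta<0$, $\hat M_k(\beta,\beta\lambda+s)$ equals the right side of (6) with the integral taken from $0$ to $-\infty$.*

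The Borel sums in the two opposite directions therefore differ by a Mallows shuffle of the levels. This fixes the late coefficients.

**Theorem 3 (large orders).** *Fix $\lambda\in\mathbb R$, $s\in\mathbb C$ and $p\ge1$. Put $d_m=c_{1,m}$ if $\lambda\ne0$, and $d_m=c_{1,m}-c_{2,m}$ if $\lambda=0$. As $n\to\infty$,*

$$c_{1,n}=\sum_{m<p}d_m\,\sin\frac{\pi(n-m)}2\;\frac{(n-m-1)!}{\pi^{n-m+1}}+O\Big(\frac{(n-p-1)!}{\pi^n}\Big).\tag{10}$$

*The same formula holds for the coefficients of $\langle a_1^j\rangle$, $j\geq1$, with $d_m$ the coefficients of $\langle a_1^j\rangle-\langle a_2^j\rangle$.*

For example, the coefficient of $\beta^{-n}$ in the mean of TW$\beta$ is

$$\frac{(n-1)!}{\pi^{n+1}}\Big[(\zeta_1-\zeta_2)\sin\frac{\pi n}2+O(1/n)\Big].\tag{11}$$

We have $d_0\ne0$ for every moment of $a_1$, and whenever $\lambda\neq0$. These series therefore diverge, and $\pi$ cannot be increased in Theorem 1. Formula (10) also recovers the moment series of $a_2$ from those of $a_1$.

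### C. Outline of the paper

In Sec. II we define the G$\beta$E for complex $\beta$, derive a linear differential system for its Laplace transforms, and compute the norms of the solutions exactly when $\beta$ is imaginary. In Sec. III we turn this identity into bounds uniform in $N$. In Sec. IV we derive a dispersion relation and complete the proofs. Sec. V is a discussion, and three technical steps are given in the Appendices.

We write $u\cdot v=\sum_p u_pv_p$ and $\|v\|^2=\bar v\cdot v$. Constants $C$ are independent of $N$, while $C_N$ may depend on $N$. We often use the Phragmén–Lindelöf principle in the following form. A function that is holomorphic and $O(e^{C|\beta|^{3/2}})$ in a quadrant, or in the part $|\beta|>1$ of a quadrant, is bounded by the supremum of its boundary values.

## II. The Gaussian ensemble at complex Dyson index

In this section $N$ is fixed and $1\le k\le N$.

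### A. Positive and negative β

Let $\Delta(y)^\beta=\prod_{i<j}(y_i-y_j)^\beta$, with principal branches. Define

$$I_k(\beta,\tau)=\int_{\mathcal W}e^{\tau y_k-y\cdot y/4}\Delta(y)^\beta dy,\qquad \hat I_k(\beta,\tau)=\int_{\mathbb R^N}e^{\tau z_k+z\cdot z/4}\Delta(z)^\beta dy,\tag{12}$$

where $z=c+iy$ with $c\in\mathcal W$. We use the first integral for $\operatorname{Re}\beta\ge0$. The second is entire, and it is independent of $c$ by Cauchy's theorem.

For $\operatorname{Re}\beta\ge0$ we may let $c\to0$ by dominated convergence. Then $(z_i-z_j)^\beta\to|y_i-y_j|^\beta e^{\pm i\pi\beta/2}$, with the sign of $y_i-y_j$. Splitting $\mathbb R^N$ according to the ranks $\sigma(i)$ of the $y_i$ gives

$$\hat I_k(\beta,\tau)=e^{i\pi\beta N(N-1)/4}\sum_{\sigma\in S_N}e^{-i\pi\beta\operatorname{inv}\sigma}\,I_{\sigma(k)}(\beta,i\tau).\tag{13}$$

At $\tau=0$ the two integrals equal

$$Z=\frac{K_N}{N!}\prod_{j=1}^N\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)},\qquad \hat Z=K_N\prod_{j=1}^N\frac{\Gamma(1-\beta/2)}{\Gamma(1-j\beta/2)},\tag{14}$$

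with $K_N=(4\pi)^{N/2}2^{\beta N(N-1)/4}$. The first formula is Mehta's integral [12]. The second follows from (13), the identity $\sum_\sigma q^{\operatorname{inv}\sigma}=\prod_{j\le N}(1-q^j)/(1-q)$, and the reflection formula.

Since $Z\ne0$ for $\operatorname{Re}\beta\ge0$ and $\hat Z\neq0$ for $\operatorname{Re}\beta\le0$, we can define in these half-planes, for $\beta\ne0$,

$$M^N_k=\frac{e^{2N^{2/3}s}}{Z}I_k\Big(\beta,-\frac{N^{1/6}s}{\sqrt\beta}\Big),\qquad \hat M^N_k=\frac{e^{2N^{2/3}s}}{\hat Z}\hat I_k\Big(\beta,-\frac{N^{1/6}s}{\sqrt{-\beta}}\Big).\tag{15}$$

For real $\beta$, both are normalized averages of $e^{sE_k(x)}$ with weight $e^{-\beta h(x)}$. The domain of integration is $\mathcal W$ for $\beta>0$, and $c+i\mathbb R^N$ for $\beta<0$. Both functions commute with complex conjugation of $(\beta,s)$. Absolute bounds in (12) and Stirling's formula give, in the respective half-planes,

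$$|M_k^N|,\ |\hat M_k^N|\le C_N\exp\Big[C_N\Big(|\beta|^{3/2}+|s|+\frac{|s|^2}{|\beta|}\Big)\Big].\tag{16}$$

The following facts are proved in Appendix A.

**Lemma 4.** *For $|q|<1$ the matrix $P^N$ is symmetric and invertible, the limits in (8) exist, and $P_{1l}=(1-q)q^{l-1}$. With an absolute constant $C$,*

$$\big|\big((P^N)^{\pm1}\big)_{kl}\big|\le e^{C/(1-|q|)}\,|q|^{|k-l|}.\tag{17}$$

*For $|q|\le1/2$ one also has $|\delta_{kl}-P^N_{kl}|\le C|q|^{\max(1,|k-l|)}$.*

On the negative imaginary axis, $i/\sqrt{-\beta}=1/\sqrt\beta$. There (13) reads

$$\hat M^N_k(\beta,s)=\sum_lP^N_{kl}\big(q(\beta)\big)\,M^N_l(\beta,s).\tag{18}$$

By conjugation, (18) also holds on the positive imaginary axis. We use it to define both families for all non-real $\beta$. By Morera's theorem, $M^N_k$ is then holomorphic on $\Omega\times\mathbb C$ and $\hat M_k^N$ on $(-\Omega)\times\mathbb C$.

### B. A linear differential system

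Define a symmetric tridiagonal matrix $H$, a diagonal matrix $A$ and a vector $\ell$ by

$$H_{pp}=2N^{2/3},\quad H_{p,p+1}=-N^{2/3}b_p,\quad A_{pp}=\frac{2N^{1/3}}p,\quad \ell=(\sqrt N,0,\dots,0),\tag{19}$$

where $b_p=\sqrt{1-p/N}$. The next lemma is a Gaussian, Laplace-transformed relative of the systems of Davis [13] and of Forrester and Rains [14]. Its proof uses the integration by parts customary for Selberg integrals [12].

**Lemma 5.** *There are holomorphic $\mathbb C^N$-valued functions $\psi_k(\beta,s)$ and $\hat\psi_k(\beta,s)$, with $\ell\cdot\psi_k=M^N_k$ and $\ell\cdot\hat\psi_k=\hat M^N_k$, which solve*

$$\partial_s\psi=\Big(H+\frac s\beta A\Big)\psi.\tag{20}$$

*They satisfy $\hat\psi_k=\sum_lP^N_{kl}\psi_l$ for non-real $\beta$, and*

$$\sum_k\psi_k(\beta,0)=\ell.\tag{21}$$

*Proof.* First let $\beta$ be real, with $\beta>2$ or $\beta<0$. Put $w_j=1/(x_k-x_j)$ for $j\ne k$, and
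$$w_S=\prod_{j\in S}w_j,\qquad u_p=\sum_{|S|=p-1}w_S,\qquad u_0=u_{N+1}=0.$$
Let $\xi=-N^{1/6}s$ and $S'=S\cup\{k\}$. The operator $\sum_{i\in S'}\partial_i$ annihilates $w_S$. Integration by parts has no boundary terms, so
$$w_S\Big[\xi-\frac\beta2\sum_{i\in S'}x_i+\beta\sum_{i\in S',\,l\notin S'}\frac1{x_i-x_l}\Big]$$
integrates to zero against $e^{\xi x_k-\beta h}$.

Sum over $|S|=p-1$. Since $x_j=x_k-1/w_j$, the first sum in the bracket contributes $px_ku_p-(N-p+1)u_{p-1}$. In the second sum, the terms $i=k$ contribute $pu_{p+1}$. The other terms pair up through $(w_j-w_l)/(x_j-x_l)=w_jw_l$ and contribute $\binom p2u_{p+1}$. Hence, under the integral,

$$x_ku_p\equiv\frac{2\xi}{\beta p}u_p+\frac{N-p+1}{p}u_{p-1}+(p+1)u_{p+1}.\tag{22}$$

Let $\kappa_1=N^{-1/2}$ and $\kappa_{p+1}/\kappa_p=(p+1)/\sqrt{N-p}$. By (22), the vector with components $\kappa_p\langle e^{sE_k}u_p\rangle$ solves (20).

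The first $N-1$ equations of (20) express any solution as $\mathcal D(\ell\cdot\psi)$. Here $\mathcal D$ is a vector of differential operators in $s$ whose coefficients are polynomials in $s$ and $1/\beta$. For complex $\beta$ define $\psi_k=\mathcal DM^N_k$ and $\hat\psi_k=\mathcal D\hat M_k^N$. The last equation of (20) persists by analytic continuation, and (18) gives the relation between the two families.

Finally, let $p\ge2$, sum $u_p$ over $k$, and multiply by $\Delta(x)$. The result is an antisymmetric polynomial of degree lower than $\Delta$, so it vanishes. This proves (21). ∎

By Cauchy's estimates, $\psi_k$ and $\hat\psi_k$ also satisfy (16), with an additional power of $1+1/|\beta|$.

### C. Duality and the norm at imaginary β

The following identity is a twisted period relation in the sense of [15]. We prove it directly.

**Lemma 6.** *For $\beta\in\Omega$ one has $\hat\psi_k(-\beta,-s)\cdot\psi_l(\beta,s)=\delta_{kl}$. For imaginary $\beta\ne0$, with $q=e^{-\pi|\beta|}$,*

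$$\|\hat\psi_k(\beta,0)\|^2=P^N_{kk}\le1,\qquad\|\psi_k(\beta,0)\|^2=\big((P^N)^{-1}\big)_{kk}\le Ce^{C/|\beta|}.\tag{23}$$

*Proof.* Since $H$ and $A$ are symmetric, (20) shows that the product is independent of $s$. By analyticity we may take $\beta>2$ real.

Let $g_l(x)=\xi x_l-\beta\,x\cdot x/4$ and send $\xi\to+\infty$. The maximum of $g_l$ on $\overline{\mathcal W}$ is $\xi^2/(\beta l)$. It is attained at the point $x^{(l)}$ whose first $l$ coordinates equal $2\xi/(\beta l)$ and whose other coordinates vanish. On $\overline{\mathcal W}$, concavity gives $g_l(x)\le g_l(x^{(l)})-\beta\|x-x^{(l)}\|^2/4$. Therefore
$$\|\psi_l(\beta,s)\|\le\exp\big[\xi^2/(\beta l)+O(\xi)\big].$$

The integrand of $\hat\psi_k(-\beta,-s)$ is $e^{-g_k}\Delta^{-\beta}u_p$. Choose the contour with $c=x^{(k)}+c_0$, where $c_0\in\mathcal W$ is fixed. On it, $\Delta^{-\beta}u_p$ is bounded independently of $\xi$, and $|e^{-g_k(c+iy)}|=e^{-g_k(c)-\beta\|y\|^2/4}$. Hence
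$$\|\hat\psi_k(-\beta,-s)\|\le\exp\big[-\xi^2/(\beta k)+O(\xi)\big].$$

The product therefore vanishes for $l>k$. The limit $\xi\to-\infty$ replaces $l,k$ by $N+1-l$, $N+1-k$, and covers $l<k$. By (21), the diagonal value is $\hat\psi_k(-\beta,0)\cdot\ell=1$.

For imaginary $\beta$ and $s=0$ the identity reads $\overline{\hat\psi_k}\cdot\psi_l=\delta_{kl}$. Together with $\hat\psi=P^N\psi$ and (17), this gives (23). ∎

### D. Saddle-point expansion at fixed N

For real $\lambda$, the function $\lambda E_k-h$ is uniformly concave on $\mathcal W$ and tends to $-\infty$ at the boundary. It has a unique maximizer $x^*(\lambda)$, which is smooth in $\lambda$. Let $\mu^N_k(\lambda)$ be the maximum minus its value at $\lambda=0$.

By Laplace's method, $e^{-\beta\mu^N_k}\psi_k(\beta,\beta\lambda+s)$ has an expansion in nonnegative powers of $1/\beta$ as $\beta\to+\infty$, locally uniformly in $(\lambda,s)$. The expansion may be differentiated in $\lambda$, because the derivatives are integrals of the same type. Write

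$$\psi_k(\beta,\beta\lambda)\sim e^{\beta\mu_k^N(\lambda)}\sum_{n\ge0}\phi^N_n(\lambda)\beta^{-n},\qquad\ell\cdot\phi_0^N>0.$$

Substitution in (20), together with $M^N_k(\beta,0)=1$, gives

$$\big(H+\lambda A-\partial_\lambda\mu^N_k\big)\phi^N_n=\partial_\lambda\phi^N_{n-1},\qquad\ell\cdot\phi^N_n(0)=\delta_{n0}.\tag{24}$$

In particular, $\partial_\lambda\mu^N_k=E_k(x^*(\lambda))$ is an eigenvalue of $H+\lambda A$. At $\lambda=0$ the maximizer does not depend on $k$, so these $N$ numbers increase strictly with $k$. A Jacobi matrix has simple spectrum. By continuity, $\partial_\lambda\mu_k^N$ is the $k$th eigenvalue $\varepsilon^N_k(\lambda)$ for all $\lambda$.

For $\beta\to-\infty$, take $c=x^*(\lambda)$ in the numerator and $c=x^*(0)$ in the normalization. Since
$$\operatorname{Re}h(c+iy)\le h(c)-\|y\|^2/4,$$
Laplace's method applies at $y=0$. It shows that $e^{-\beta\mu^N_k}\hat\psi_k(\beta,\beta\lambda+s)$ remains bounded.

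## III. Bounds uniform in the matrix size

In this section the constants are also independent of $k$.

### A. A smoothing estimate

Set $v_0=v_{N+1}=0$. Since $b_p\le1$, we have $\bar v\cdot Hv\ge N^{2/3}\sum_{p=0}^N(|v_{p+1}|-|v_p|)^2$. The discrete Hardy inequality then gives

$$\|Av\|^2\le16\,\bar v\cdot Hv.\tag{25}$$

Next, fix a real smooth function $g$ with compact support in $[0,1)$ and $g(0)=1$. Put $g^N_p=N^{-1/6}g(pN^{-1/3})$ and $\tilde g^N=Hg^N-\ell$. The vector $\ell$ supplies the missing term at $p=1$, so that for all $p\geq 1$
$$\tilde g^N_p=N^{2/3}\big(2g^N_p-b_pg^N_{p+1}-b_{p-1}g^N_{p-1}\big).$$
This is a discretization of $-g''+rg$. By Taylor's formula, $\|g^N\|$ and $\|\tilde g^N\|$ are bounded. Thus

$$\ell\cdot v=g^N\cdot Hv-\tilde g^N\cdot v,\qquad|\ell\cdot v|\le C\big(\|Hv\|+\|v\|\big).\tag{26}$$

**Lemma 7.** *Let $s\ne0$ and $|\arg(-s)|\le2\pi/5$. Let $\alpha$ be a complex affine function with $|\alpha(\tau)|\le K$ for $|\tau|\le2|s|$. Every solution of $v'=(H+\alpha(\tau)A)v$ satisfies*
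$$|\ell\cdot v(s)|\le C\big(1+|s|^{-1}\big)e^{CK^2|s|}\,\|v(0)\|.$$

*Proof.* On a ray $\tau=-te^{i\theta}$ with $|\theta|\le9\pi/20$ and $t\le2|s|$, (25) gives
$$\tfrac12\partial_t\|v\|^2\le-\cos\theta\;\bar v\cdot Hv+4K(\bar v\cdot Hv)^{1/2}\|v\|\le CK^2\|v\|^2.$$
Hence $\|v\|\le e^{CK^2|s|}\|v(0)\|$ on the disc of radius $|s|/10$ around $s$. Cauchy's estimate bounds $\|v'(s)\|$ by $10/|s|$ times this quantity. Using (25) again,
$$\|Hv\|\le\|v'\|+4K\|Hv\|^{1/2}\|v\|^{1/2},$$
so $\|Hv\|\le2\|v'\|+16K^2\|v\|$. Now apply (26) and $K^2\le|s|^{-1}e^{K^2|s|}$. ∎

Let $T(s,s')$ be the propagator of (20). For $\beta>0$ and $s<0$, (21) gives

$$\sum_kM^N_k(\beta,s)=\ell\cdot T(s,0)\ell\le C\big(1+|s|^{-1}\big)^2e^{C|s|^3/\beta^2}.\tag{27}$$

To obtain the inequality, split the propagator at $s/2$. Lemma 7 with $\alpha(\tau)=(s/2+\tau)/\beta$ bounds $\|T(s,s/2)^{\mathsf T}\ell\|$. The matrix $T(s/2,0)^{\mathsf T}$ is the propagator for $\alpha(\tau)=(s/2-\tau)/\beta$, so the lemma also bounds $\|T(s/2,0)\ell\|$.

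For the opposite sign of $s$, Appendix B shows that for $\rho>0$ and $1\le\beta\le2$,

$$M^N_k(\beta,\rho)\le C_\rho\,e^{C_\rho k^{2/3}}.\tag{28}$$

### B. Compact sets of complex β

**Proposition 8.** *For every $\eta>0$, the functions $e^{-\eta k}M^N_k$, $1\le k\le N<\infty$, are uniformly bounded on compact subsets of $\Omega\times\mathbb C$. The same holds for $e^{-\eta k}\hat M^N_k$ on $(-\Omega)\times\mathbb C$.*

*Proof.* **Step 1: the left half-plane.** At fixed $N$, $\hat\psi_k(\beta,0)$ is bounded on the imaginary axis by (23), and as $\beta\to-\infty$ by Sec. II D. By (16) and the Phragmén–Lindelöf principle in the two left quadrants, it is bounded near infinity. It grows at most polynomially as $\beta\to0$. The half-plane Phragmén–Lindelöf principle in the variable $1/\beta$, with (23), now gives
$$\|\hat\psi_k(\beta,0)\|\le1,\qquad\operatorname{Re}\beta\le0,\quad\beta\ne0.$$
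By Lemma 7, the $\hat M^N_k$ are uniformly bounded on compact subsets of
$$\{\operatorname{Re}\beta\le0,\ \beta\ne0\}\times\{|\arg(-s)|\le2\pi/5,\ s\ne0\}.$$
By (17) and (18), so are the $M^N_k$, provided $\beta$ stays away from the real axis.

**Step 2: the right half-plane.** Consider
$$G^N_k(\beta,w)=M^N_k(\beta,-w\beta^{2/3}),\qquad|w-1|\le1/10.$$
In the sector $\Omega_1=\{|\arg\beta|<\pi/2+1/10\}$, the point $s=-w\beta^{2/3}$ satisfies the angle condition of Lemma 7, and $|s|^3/|\beta|^2$ is bounded. Therefore $|G^N_k|\le Ce^{C/|\beta|}$ on the imaginary axis, by (23) and Lemma 7. The same bound holds on the positive axis by (27), since there $|M^N_k(\beta,s)|\le M^N_k(\beta,\operatorname{Re}s)$.

In the upper and lower right quadrants, multiply $G^N_k$ by $\exp(-\sqrt2\,Ce^{\pm i\pi/4}/\beta)$. The product is bounded by $C$ on the boundary. At fixed $N$, (16) shows that it is bounded near zero and of order at most $3/2$ at infinity. Hence
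$$|G^N_k|\le Ce^{\sqrt2C/|\beta|},\qquad\operatorname{Re}\beta\ge0.$$
With Step 1, the $G^N_k$ are uniformly bounded for $\beta$ in compact subsets of $\Omega_1$ and $|w-1|\le1/10$.

**Step 3: all values of $s$.** We use a classical argument of Hartogs type. Let $U$ be a domain, $I\subset U$ a closed segment, and $\mathbb D$ a closed disc of radius $r$. Consider a family of holomorphic functions on $U\times\mathbb C$ that is uniformly bounded on compact subsets of $U\times\mathbb D$ and of $I\times\mathbb C$. We claim that it is uniformly bounded on compact subsets of $U\times\mathbb C$.

Let $f_n(\beta)$ be the Taylor coefficients at the center of $\mathbb D$. Take a relatively compact subdomain of $U$ containing $I$ and a given compact set. On this subdomain $|f_n|\le Cr^{-n}$. On $I$ we have $|f_n|\le C_\rho\rho^{-n}$ for every $\rho>r$. The two-constants theorem gives
$$|f_n|\le C'_\rho\, r^{-n}(r/\rho)^{\vartheta n}$$
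on the compact set, with $\vartheta>0$ independent of $\rho$. Since $\rho$ is arbitrary, the claim follows.

Apply the claim to $e^{-\eta k}G^N_k$ with $U=\Omega_1$ and $I=[1,2]$. The hypothesis on $I$ follows from (27) and (28), because $|e^{sE}|\le e^{\rho E}+e^{-\rho E}$ for $|s|\le\rho$. This bounds $e^{-\eta k}M^N_k$ on compact subsets of $\Omega_1\times\mathbb C$, for every $\eta>0$.

By (17), multiplication by $(P^N)^{\pm1}$ preserves such bounds away from the real axis, since it suffices to consider small $\eta$. So $e^{-\eta k}\hat M^N_k$ is bounded on compact subsets of $I\times\mathbb C$, for a segment $I\subset\Omega_1\cap\{\operatorname{Re}\beta<0\}$. Step 1 and the claim extend this to the open left half-plane. Equation (18) covers all remaining points. ∎

We now let $N\to\infty$. For $\beta>0$, the proposition makes $e^{sE_k(x)}$ uniformly integrable. The convergence in law [1] gives $M^N_k\to M_k$. By Vitali's theorem the convergence is locally uniform on $\Omega\times\mathbb C$. By (17) and dominated convergence, (18) converges to (9) off the real axis. Vitali's theorem extends this convergence to $(-\Omega)\times\mathbb C$. This proves Theorem 2, except for its last sentence.

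## IV. Borel summation

### A. A dispersion relation

We represent $F_k$ by a Cauchy integral of an exponentially small jump, as in the analysis of the anharmonic oscillator by Bender and Wu [16]. Fix $\lambda\in\mathbb R$ and let $s$ range over a compact set. Define
$$F^N_k=e^{-\beta\mu^N_k}M^N_k(\beta,\beta\lambda+s),\qquad\hat F^N_k=e^{-\beta\mu^N_k}\hat M^N_k(\beta,\beta\lambda+s).$$

By (25), $-4\lambda^2\le H+\lambda A\le2H+4\lambda^2$. Appendix B gives $\varepsilon^N_k(0)\le Ck^{2/3}$, so $|\mu_k^N|\le Ck^{2/3}$. Proposition 8 therefore bounds the vectors $F^N$ and $\hat F^N$ on compact sets, uniformly in $N$, in the norm
$$\|u\|_*^2=\sum_ke^{-2k}|u_k|^2.$$

**Boundedness at fixed $N$.** When $\beta$ and $s$ in (20) are both imaginary, $H+(s/\beta)A$ is real symmetric and the evolution is unitary. For imaginary $\beta$ we thus have $\|\psi_k(\beta,\beta\lambda)\|=\|\psi_k(\beta,0)\|$, and likewise for $\hat\psi_k$. A further bounded displacement of the second argument costs a factor $C_N$ when $|\beta|\ge1$.

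By (23), $F^N_k$ and $\hat F^N_k$ are bounded on the imaginary axis for $|\beta|\ge1$. Section II D bounds them on the positive and negative real axes respectively. By (16) and the Phragmén–Lindelöf principle, they are bounded by $C_N$ in their half-planes for $|\beta|\ge1$.

**Cauchy's formula.** On the imaginary axis, the jump is

$$J^N_k=F^N_k-\hat F^N_k=\sum_l(\delta_{kl}-P^N_{kl})\,e^{\beta(\mu^N_l-\mu^N_k)}F^N_l.\tag{29}$$

The exponentials have modulus one. Lemma 4 and Schur's test give

$$\|J^N(\beta)\|_*\le Ce^{-\pi|\beta|}\|F^N(\beta)\|_*,\qquad\beta\in i\mathbb R,\quad|\beta|\ge1.\tag{30}$$

Let $\tilde F^N_k$ equal $F^N_k$ in the right half-plane and $\hat F^N_k$ in the left half-plane. Let $\Sigma_\delta=\{\gamma\in i\mathbb R:|\gamma|>\delta\}$, oriented upward, and define

$$\mathcal I^N_k[f]=\frac1{2\pi i}\oint_{|\gamma|=\delta}\tilde F^N_k(\gamma)f(\gamma)\frac{d\gamma}\gamma+\frac1{2\pi i}\int_{\Sigma_\delta}J^N_k(\gamma)f(\gamma)\frac{d\gamma}\gamma.\tag{31}$$

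Apply Cauchy's formula to $\tilde F^N_k(\gamma)/\gamma$ in the two half-planes with the disc removed. The arcs at infinity do not contribute, by the boundedness just shown. For $|\beta|>\delta$ and $\operatorname{Re}\beta\ne0$ we obtain

$$\tilde F^N_k(\beta)=\mathcal I^N_k\Big[\frac\beta{\beta-\gamma}\Big].\tag{32}$$

**Removing the dependence on $N$.** Set
$$X_R^2=\int_{\Sigma_R}\|F^N(\gamma)\|_*^2\,\frac{|d\gamma|}{|\gamma|^2},$$
which is finite at fixed $N$. Use (32) with $\delta=R\ge1$, divide by $\beta$, and let $\beta$ approach $\Sigma_{R+1}$ from the right. The circle term has norm at most $C_R/|\beta|$, uniformly in $N$. The boundary value of the Cauchy integral on a line is a contraction in $L^2$. With (30) and the bounds on compact sets,
$$X_{R+1}\le C_R+Ce^{-\pi R}X_R,\qquad X_R\le C_R+X_{R+1}.$$
Choose $R$ so that $Ce^{-\pi R}\le1/2$. Then $X_{R+1}$ is bounded uniformly in $N$, and hence so is $X_\delta$ for every $\delta>0$. By (30),

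$$X_\delta^2+\int_{\Sigma_\delta}e^{2\pi|\gamma|}\,\|J^N(\gamma)\|_*^2\,\frac{|d\gamma|}{|\gamma|^2}\le C_\delta.\tag{33}$$

Appendix C shows that $\mu^N_k\to\mu_k$. For each $k$, the functions in (29) therefore converge locally uniformly, and (33) controls the tails of the integrals. Consequently (29)–(33) hold at $N=\infty$, where we drop the superscript. By the Cauchy–Schwarz inequality,

$$|\mathcal I_k[f]|\le C_{k,\delta}\Big(\sup_{|\gamma|=\delta}|f|+\big\|e^{-\pi|\gamma|}f\big\|_{L^2(\Sigma_\delta)}\Big).\tag{34}$$

### B. Proof of Theorems 1 and 2

Put $c_{k,n}=\mathcal I_k[\gamma^n]$. Expanding the kernel in (32) gives, for $\operatorname{Re}\beta>0$ and $|\beta|>\delta$,

$$F_k(\beta)-\sum_{m<n}c_{k,m}\beta^{-m}=\beta^{-n}\,\mathcal I_k\Big[\frac{\beta\gamma^n}{\beta-\gamma}\Big].\tag{35}$$

For real $\beta\ge2\delta$ we have $|\beta/(\beta-\gamma)|\le2$ on both contours. Also,
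$$\int_0^\infty b^{2n}e^{-2\pi b}db=\frac{(2n)!}{(2\pi)^{2n+1}}\le\Big(\frac{n!}{\pi^n}\Big)^2,\qquad\delta^n\le e^{\pi\delta}\frac{n!}{\pi^n}.$$
Taking $\delta=\beta_0/2$ in (34) proves (7). The $c_{k,n}$ are thus the asymptotic coefficients of $F_k$, and they do not depend on $\delta$.

The same argument applies at finite $N$, and $\mathcal I^N_k[\gamma^n]\to\mathcal I_k[\gamma^n]$. Equation (24) and Appendix C identify the limit at $s=0$ with $\partial_r\phi_n(0;\lambda)$. At finite $N$, the substitution rule $\lambda\to\lambda+s/\beta$ holds for real $s$ by the local uniformity in Sec. II D, and for complex $s$ by analyticity. It passes to the limit because all $\lambda$-derivatives converge.

Summing the series gives
$$B_k(t)=\mathcal I_k[e^{\gamma t}].$$
On $\Sigma_\delta$ we have $|e^{\gamma t}|\le e^{|\gamma||\operatorname{Im}t|}$. So (34) gives the continuation to the strip and the growth bound in (a).

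For any $\beta>0$, choose $\delta<\beta$. Fubini's theorem yields
$$\beta\int_0^\infty e^{-\beta t}B_k(t)\,dt=\mathcal I_k\Big[\frac\beta{\beta-\gamma}\Big]=F_k(\beta).$$
This is (b). For $\beta<0$, the same computation along the negative $t$ axis gives $\hat F_k(\beta)$, which completes Theorem 2.

**The cut plane for $\lambda=0$.** In this case $J_k=\sum_l(\delta_{kl}-P_{kl})M_l$ is holomorphic off the real axis. From (32) and (33) with $\delta=1/2$,
$$\|\tilde F^N(\beta)\|_*\le C|\beta|\big(1+|\operatorname{Re}\beta|^{-1/2}\big),\qquad|\beta|\ge1.$$
By (17), $M^N$ obeys the same bound for $|\operatorname{Im}\beta|\ge1$. It is holomorphic across the imaginary axis, so averaging over unit discs gives $\|M^N\|_*\le C|\beta|$ for $|\operatorname{Im}\beta|\ge2$. By Lemma 4, in that region
$$|J_k(\gamma)|\le C_k|\gamma|e^{-\pi|\operatorname{Im}\gamma|}.$$

Take $\delta=2$. The upper half-line in (31) may now be turned to $2i+e^{i\theta}\mathbb R_+$, for any $0<\theta<\pi$. Its contribution to $B_k$ converges when $\operatorname{Re}[e^{i\theta}(t+i\pi)]<0$. These half-planes cover the plane cut along $-i[\pi,\infty)$. The lower half-line is treated in the same way. This completes (a).

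**Moments and cumulants.** All the bounds are uniform for $s$ in compact sets. Cauchy's formula in $s$, at $\lambda=0$, gives the statements for moments.

Cumulants are polynomials in the moments, so it remains to treat products. If two functions have Borel transforms $B$ and $\tilde B$, their product has Borel transform
$$B(0)\tilde B(t)+\int_0^tB'(u)\tilde B(t-u)\,du.$$
The strip and the cut plane are star-shaped, so this operation preserves (a) and (b). Property (c) is preserved because $\sum_{m=0}^nm!\,(n-m)!\le3\,n!$. ∎

### C. Large orders: proof of Theorem 3

Let $\omega=\mu_2(\lambda)-\mu_1(\lambda)$. Since $P_{1l}=(1-q)q^{l-1}$, equation (29) gives on $\Sigma_1$

$$J_1(\gamma)=e^{-\pi|\gamma|}\big(F_1(\gamma)-e^{\omega\gamma}F_2(\gamma)\big)+O\big(e^{-2\pi|\gamma|}\|F(\gamma)\|_*\big).\tag{36}$$

Insert this in $c_{1,n}=\mathcal I_1[\gamma^n]$ with $\delta=1$. The circle contributes $O(1)$. By (33), the error term in (36) contributes $O(n!\,(2\pi)^{-n})$.

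Next take boundary values in (35), with $\delta=1/2$ and $p+1$ terms. The $L^2$ bound for the Cauchy integral shows that on $\Sigma_1$
$$F_k(\gamma)=\sum_{m\le p}c_{k,m}\gamma^{-m}+\gamma^{-p}\varrho_k(\gamma),\qquad\varrho_k\in L^2(\Sigma_1).$$
By the Cauchy–Schwarz inequality, $\varrho_1$ and $\varrho_2$ contribute $O((n-p-1)!\,\pi^{-n})$.

In the remaining terms we extend the integration to the whole axis, at a cost $O(1)$, and use
$$\frac1{2\pi i}\int_{i\mathbb R}e^{-\pi|\gamma|+\omega\gamma}\gamma^{j-1}d\gamma=\frac{(j-1)!}\pi\operatorname{Im}\,(-\omega-i\pi)^{-j},\qquad j=n-m.$$
For $\omega=0$ the right side is $(j-1)!\,\pi^{-j-1}\sin(\pi j/2)$. This evaluates the terms from $F_1$, and also those from $F_2$ when $\lambda=0$.

If $\lambda\ne0$, then $\omega\ne0$ because $\varepsilon_2>\varepsilon_1$. The terms from $F_2$ are then exponentially smaller in $n$ and are absorbed in the error. The terms with $m=p$ are absorbed in both cases. This proves (10). The error is locally uniform in $s$, so Cauchy's formula gives the statement for moments. ∎

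## V. Discussion

We have shown that the expansion around $\beta=\infty$ contains the exact law of each point of the Airy$_\beta$ process, at every temperature. No exponentially small term has to be added on the positive $\beta$ axis. The divergence of the series reflects the phase $e^{\pm i\pi\beta}$ acquired when two particles are exchanged through the complex plane. The natural small parameter is therefore $1/(\pi\beta)$. This is consistent with the accuracy at small $\beta$ reported in [4, 7], although we have not evaluated the constant in (7).

The leading term of (6) gives $\lim_{\beta\to\infty}\beta^{-1}\ln\langle e^{\beta\lambda E_k}\rangle=\mu_k(\lambda)$. This is the generating function that [7] describes through Painlevé II. Our proof does not use that description, and obtains $\mu_k$ from the linear problem (3).

Two questions remain open here. The first is the extension to joint laws of several points. The identity (13) extends to several marked particles, but one would also need an analogue of Lemma 7. The second is the Borel summability of the expansion of the density at a fixed point, rather than that of its Laplace transform.

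## Appendix A: The Mallows matrix

We prove Lemma 4 by an explicit factorization. The bilinear form below is that of Zagier and Varchenko [17, 18]. Its orthogonalization by iterated $q$-commutators is standard for quantum groups [19].

Write $(q)_n=\prod_{i=1}^n(1-q^i)$, $[n]=(1-q^n)/(1-q)$ and $[n]!=[1]\cdots[n]$. We claim that $P^N=LDL^{\mathsf T}$, where $L$ is lower triangular, $D$ is diagonal, and

$$L_{kp}=q^{k-p}\binom{k-1}{p-1}_q,\qquad D_p=\frac{(q)_{p-1}(q)_p(q)_{N-p}}{(q)_N}.\tag{A1}$$

Consider words in two letters $e,f$. Let $(w,w')$ be the sum of $q^{\operatorname{inv}\sigma}$ over the permutations of positions that carry $w$ to $w'$. This form is symmetric, and
$$\big(e^{k-1}fe^{N-k},\,e^{l-1}fe^{N-l}\big)=[N]!\,P^N_{kl}.$$
The adjoint $\partial$ of left multiplication by $e$ sums over deletions of one $e$, with weight $q^{i-1}$ at position $i$. The adjoint $\partial'$ of right multiplication uses the weight $q^{n-i}$ in a word of length $n$.

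Set $f_0=f$ and $f_{j+1}=ef_j-q^{j+1}f_je$. Induction gives $\partial'f_j=0$ and $\partial f_j=\nu_jf_{j-1}$, where $\nu_0=0$ and
$$\nu_{j+1}=1-q^{2j+2}+q\nu_j,\qquad\text{so that}\qquad\nu_j=[j](1-q^{j+1}).$$
It follows that $(f_j,f_j)=\nu_1\cdots\nu_j$ and $\partial'(f_je^n)=[n]f_je^{n-1}$. Hence the elements $f_{p-1}e^{N-p}$ are mutually orthogonal, with squares $[N-p]!\,\nu_1\cdots\nu_{p-1}=[N]!\,D_p$. The $q$-Pascal rule gives
$$e^{k-1}fe^{N-k}=\sum_pL_{kp}\,f_{p-1}e^{N-p},$$
which proves (A1).

By $q$-binomial inversion,
$$(L^{-1})_{pk}=(-1)^{p-k}q^{\binom{p-k+1}2}\binom{p-1}{k-1}_q.$$
Furthermore,
$$|(q)_n|^{\pm1}\le\prod_{i\ge1}(1-|q|^i)^{-1}\le e^{2/(1-|q|)}.$$
So $|D_p|^{\pm1}\le e^{C/(1-|q|)}$, and the entries of $L^{\pm1}$ at distance $j$ from the diagonal are at most $e^{C/(1-|q|)}|q|^j$. Summing a geometric series gives (17).

The last bound of Lemma 4 follows because the rows of $P^N$ sum to one. Finally, $D_p\to(q)_{p-1}(q)_p$ as $N\to\infty$. This gives the limits (8) and the value of $P_{1l}$.

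## Appendix B: An exponential moment bound

By Dumitriu and Edelman [20], the G$\beta$E is the spectrum of a symmetric tridiagonal matrix $X$ with independent entries. The diagonal entries are centered Gaussians of variance $2/\beta$, and $X_{p,p+1}$ has the law of $\chi_{\beta(N-p)}/\sqrt\beta$. Thus $E_k(x)$ is the $k$th smallest eigenvalue of $Q=N^{1/6}(2\sqrt N-X)$.

Let $1\le\beta\le2$. For $\nu\ge1$, the logarithm of the density of $\chi_\nu$ has second derivative at most $-1$. So $\chi_\nu-\langle\chi_\nu\rangle$ is sub-Gaussian with variance parameter $1$, and $\langle\chi_\nu\rangle\ge\sqrt{\nu-1}$. In particular,
$$\langle X_{p,p+1}\rangle\ge\sqrt N\,\big(1-(p+1)/N\big).$$

Suppose $k\le N/3$, and put $m=\lfloor(N/k)^{1/3}\rfloor+1$, so that $km\le N$. For $1\le j\le k$, let $v^j_p=\sqrt{2/m}\,|\sin(\pi p/m)|$ for $(j-1)m<p<jm$, and zero elsewhere. These vectors are orthonormal, and $Q$ has no matrix elements between different ones. By the min–max principle,
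$$E_k(x)\le\max_{j\le k}\,v^j\cdot Qv^j.$$
Each term has mean at most $CN^{2/3}(m^{-2}+km/N)\le Ck^{2/3}$. Its sub-Gaussian variance parameter is at most $CN^{1/3}/m\le Ck^{1/3}$.

If $k>N/3$, use instead the Gershgorin bound $E_k(x)\le\max_p(Q_{pp}+|Q_{p,p-1}|+|Q_{p,p+1}|)$. There are at most $3k$ terms, and they satisfy the same two estimates. In both cases
$$M^N_k(\beta,\rho)\le3k\exp\big(C\rho k^{2/3}+C\rho^2k^{1/3}\big),$$
which implies (28). The same argument applied to $H$ gives $\varepsilon^N_k(0)\le Ck^{2/3}$.

## Appendix C: Continuum limit of the recursion

The operator (3) is defined by its quadratic form on
$$\mathcal Q=\Big\{v\in H^1_0(0,\infty):\int r|v|^2dr<\infty\Big\}.$$
By Hardy's inequality, $1/r$ has relative bound zero with respect to $\mathsf H(0)$. So the operator domain is independent of $\lambda$, and the resolvent is compact. At $r=0$ the eigenvalue equation has Frobenius exponents $0$ and $1$. The eigenvalues are therefore simple, and $\partial_r\varphi_k(0;\lambda)\ne0$.

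**Solving the recursion.** Let $\mathcal R$ be the inverse of $\mathsf H(\lambda)-\varepsilon_k$ on the orthogonal complement of $\varphi_k$. Equation (5) says
$$\phi_n=\mathcal R\,\partial_\lambda\phi_{n-1}+\alpha_n(\lambda)\varphi_k,\qquad\int\varphi_k\,\partial_\lambda\phi_n\,dr=0,\tag{C1}$$
where the second condition is solvability at the next order. It determines $\alpha_n'$, and the normalization in (5) determines $\alpha_n(0)$. Since $\varphi_k(r;0)=\operatorname{Ai}(r+\zeta_k)/\operatorname{Ai}'(\zeta_k)$ has slope one at the origin, $\phi_0=\varphi_k$. The discrete recursion (24) is solved in the same way.

**Convergence of resolvents.** Embed $\mathbb C^N$ isometrically in $L^2(0,\infty)$ by sending $v$ to the step function equal to $N^{1/6}v_p$ on $N^{-1/3}(p-1,p]$. We have
$$\bar v\cdot Hv=N^{2/3}\sum_{p=0}^Nb_p|v_{p+1}-v_p|^2+N^{2/3}\sum_{p=1}^N(2-b_{p-1}-b_p)|v_p|^2.$$
Here $b_p\to1$ uniformly for bounded $pN^{-1/3}$, and the coefficient of $|v_p|^2$ in the second sum is at least $pN^{-1/3}/2$. So every sequence with $\|v\|^2+\bar v\cdot Hv$ bounded has a subsequence converging in $L^2$ to an element of $\mathcal Q$.

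Let $K=8\lambda^2+1$, let $f^N\rightharpoonup f$ weakly, and put $v^N=(H+\lambda A+K)^{-1}f^N$. By (25), $H+\lambda A+K\ge H/2+1$, so the compactness statement applies to $v^N$. Testing against samples of functions in $C_c^\infty(0,\infty)$ identifies every limit point with $(\mathsf H(\lambda)+K)^{-1}f$. Thus weak convergence of the data gives strong convergence of the solutions. Since the limiting resolvent is compact, the resolvents, extended by zero, converge in norm.

It follows that the $k$th eigenvalue, its eigenprojection and its reduced resolvent converge. The relative bound (25) is uniform in $N$. By analytic perturbation theory [21], for large $N$ these objects are holomorphic and uniformly bounded in a fixed complex neighborhood of any bounded real interval of $\lambda$. Their $\lambda$-derivatives therefore converge as well. In particular $\mu^N_k\to\mu_k$, with all derivatives.

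**Convergence of the boundary term.** Suppose that $v^N\to v$ and $(H+\lambda A)v^N\to\mathsf H(\lambda)v$ in $L^2$. By (25), $Av^N$ is bounded, so it converges weakly to $2v/r$. Hence $Hv^N\rightharpoonup\mathsf H(0)v$. Since $g^N\to g$ and $\tilde g^N\to-g''+rg$ in $L^2$, equation (26) gives
$$\ell\cdot v^N\to\int g\,\mathsf H(0)v\,dr-\int(-g''+rg)\,v\,dr=v'(0).$$
Induction in (C1) now shows that $\phi^N_n\to\phi_n$ and $\ell\cdot\phi^N_n(\lambda)\to\partial_r\phi_n(0;\lambda)$, with all $\lambda$-derivatives.
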